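# A Weisfeiler Leman Network of Fixed Size Separates All Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that simulate the 2-Weisfeiler-Leman (2-WL) test can distinguish any two 3D point clouds that are not related by a permutation and a rigid motion. The known guarantees require a width that grows linearly with the number of points $n$, whereas networks used in practice have a fixed width. We prove that this growth is unnecessary. Firstly, we give an explicit PPGN-type network with GELU activations, five update layers and 331 weights such that, for almost every choice of the weights, the multiset of its node features determines every 3D point cloud **of every size**. It runs in matrix multiplication time and quadratic memory. Secondly, to handle inputs with arbitrarily many more coordinates than the network has weights, we replace the finite witness theorem by a counting principle of Ax–Schanuel type. Finally, we show that the geometry is essential: on general weighted graphs, uniform simulation of 2-WL at bounded depth requires width $\Omega(n^2)$, which matches the known upper bound.

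## 1 Introduction

Models for molecules and particle systems are usually built to be invariant to permutations and rigid motions. Such a model is *complete* if it identifies no two point clouds other than those related by these symmetries. Completeness is what allows a model to approximate all continuous invariant functions.

Message passing on pairwise distances is not complete (Pozdnyakov & Ceriotti, 2022), but the 2-WL test is (Delle Rose et al., 2023; Hordan et al., 2024a). Hordan, Amir & Dym (2024b) turned this into a statement about an actual network. They proved that the PPGN architecture (Maron et al., 2019) with width $6n+1$ is complete on clouds of $n$ points, for almost every choice of weights. Their aim was a guarantee that holds for a network as it is implemented, and a running time equal to that of matrix multiplication.

The factor $n$ in the width stands in the way of both aims. A network of width 256 is covered only up to 42 points, and a guarantee for all clouds of size $n$ costs $\Theta(n)$ matrix products. The same factor appears in the recent complete message-passing architecture of Dym et al. (2026).

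There are two reasons to expect this factor to be unavoidable. Firstly, a continuous aggregation that is injective on multisets of $n$ real numbers needs at least $n$ outputs. In a network of fixed width every aggregation therefore has collisions. Secondly, the known proofs show that generic weights avoid all bad inputs by comparing dimensions, and this requires more weights than input coordinates.

In this paper we overcome both obstacles.

### 1.1 Contributions

**Contribution 1: Completeness at fixed size.** We construct a single network which, for almost every choice of its 331 weights, is complete for all $n$ simultaneously (Theorem 4.1). Nothing is assumed about the clouds: they may be symmetric, degenerate, or contain repeated points. To our knowledge, this is the first continuous network with such a guarantee whose depth, width and number of weights are all independent of $n$.

**Contribution 2: Counting collisions.** We show that, for generic weights, the number of independent algebraic coincidences among GELU neurons is at most the number of free parameters of the input (Section 5). We then show that a point cloud always has too few free parameters to cause collisions everywhere in the network.

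**Contribution 3: Limits of narrow networks.** On general weighted graphs, the total width needed to simulate 2-WL uniformly is $\Omega(n^2)$ (Theorem 6.1). At fixed depth, the bound of Hordan et al. (2024b) is thus optimal up to a constant for general graphs, although it can be replaced by a constant for point clouds.

## 2 Related Work

**Complete architectures.** Completeness has been obtained from high-order representations (Dym & Maron, 2021), from 2-WL, from marking one node (Li et al., 2025), and from vector-valued message passing (Dym et al., 2026). Our network marks one node, as in Li et al. The last step of our reconstruction is a variant of the minimal cone argument of Delle Rose et al. (2023). Hordan et al. (2026) proved that separating polynomial invariants need degree $\Omega(n^2)$. This rules out our theorem for polynomial networks, since power sums of their node features would be separating invariants of degree $O(n)$.

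**Width needed to simulate WL.** For discrete features, one-dimensional features suffice (Amir et al., 2023; Bravo et al., 2024). Kojelis & Lutz (2026) relate the case of rational weights to Schanuel's conjecture. For a $d$-dimensional family of inputs, the standard bound is $2d+1$ (Dym & Gortler, 2025; Amir et al., 2023). The lower bounds of Wagstaff et al. (2019) and Corso et al. (2020) concern a single aggregation. Ours concerns the whole network. It combines the Borsuk–Ulam theorem, which Corso et al. also use, with the gadgets of Cai, Fürer & Immerman (1992).

**Functional transcendence.** Theorem 5.1 is an analogue of the theorem of Ax (1971) and is proved by his method. It is close to the general results of Blázquez-Sanz et al. (2021), and we claim novelty only for its use. Deriving transcendence statements for generic parameters from Ax's theorem follows Bays, Kirby & Wilkie (2010). The resulting inequality resembles Zilber's (2002) axiom for a generic function.

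## 3 Problem Setup

### 3.1 Mathematical Notation

A point cloud is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$. We write $X\cong Y$ if $X$ and $Y$ are related by a permutation, a translation and an element of $O(3)$. The matrix of squared distances is $D_{ik}=\|x_i-x_k\|^2$. Multisets are written $\{\!\{\cdot\}\!\}$, and $O(n^\omega)$ is the cost of multiplying two $n\times n$ matrices.

The GELU activation is $\sigma(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function. It satisfies $\sigma(-z)=\sigma(z)-z$. Scalar functions act on matrices entrywise.

### 3.2 2-WL Networks

For a weighted graph, let $C_{(0)}(i,j)$ record the weight of $(i,j)$, the features of both nodes, and whether $i=j$. A *2-WL network* updates these features by

$$C_{(t+1)}(i,j)=U_t\Big(C_{(t)}(i,j),\ \sum_k M_t\big(C_{(t)}(i,k),C_{(t)}(k,j)\big)\Big),\tag{1}$$

where $U_t$ and $M_t$ are continuous and $M_t$ takes values in $\mathbb R^{\Delta_t}$. We call $\Delta_t$ the *width* of the layer. The 2-WL test retains the whole multiset of pairs in place of the sum. In PPGN, $M_t$ is a product of functions of its two arguments, so the sum is computed by matrix multiplication.

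### 3.3 Extensions and Limitations

Integer node labels, such as atomic numbers, can be included (Remark A.5). We do not treat velocities or distance cutoffs. Like earlier almost-everywhere results, ours concern exact arithmetic and give no lower bound on the separation gap. The proof uses the GELU activation and the layout of weights described below, and does not cover arbitrary dense PPGN layers. Our universality result is for invariant functions. Proposition 6.2 shows that the equivariant construction of Hordan et al. (2024b) cannot be carried over with fixed features of bounded dimension.

## 4 Completeness with a Network of Fixed Size

### 4.1 Architecture

A *filter* is one GELU neuron applied to an inverse quadratic radial basis function:

$$f(s)=\sigma\Big(\frac{u_f}{s+a_f^2}+b_f\Big),\qquad a_f\neq0 .$$

The network has eight *convolution filters* $\varphi_1,\dots,\varphi_8$ and 87 *probe filters* $\psi_1,\dots,\psi_{87}$. Set $L_0=D$ and $L_c=\varphi_c(D)$ for $c=1,\dots,8$. Each probe filter defines a *head* $h$, which keeps one number per pair of nodes:

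$$
\begin{aligned}
\beta_h(j)&=\sum_k\psi_h(D_{jk}),\\
C^h_{(0)}(i,j)&=D_{ij}+\beta_h(j),\\
C^h_{(t+1)}&=C^h_{(t)}+\sum_{c=0}^{8}L_c\,\sigma\big(w_{t,c}\,C^h_{(t)}\big),\qquad t=0,\dots,4,\\
\gamma_h(j)&=\sum_i\sigma\big(w_5\,C^h_{(5)}(i,j)\big).
\end{aligned}\tag{2}
$$

The products with $L_c$ are matrix products. The output at node $j$ is

$$o_X(j)=\big(\beta_h(j),\gamma_h(j)\big)_{h=1}^{87}\in\mathbb R^{174}.$$

The weight vector $\theta$ consists of three numbers per filter, the 45 numbers $w_{t,c}$, and $w_5$, so $\theta\in\mathbb R^{331}$. If $D$ and $\beta$ are carried along in the features, every step has the form (1) with width 87.

### 4.2 Separation

**Theorem 4.1 (completeness at fixed size).** *For Lebesgue almost every $\theta\in\mathbb R^{331}$, the following holds for all $n$ and all $X,Y\in\mathbb R^{3\times n}$:*

$$\{\!\{o_X(j)\}\!\}_{j=1}^n=\{\!\{o_Y(j)\}\!\}_{j=1}^n\quad\Longleftrightarrow\quad X\cong Y.$$

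*Proof idea.* Column $j$ of a head performs message passing on the cloud with node $j$ marked. The number $\beta_h(j)$ shifts all pre-activations in that column, and so acts as an additional weight supplied by the input.

Let $r$ be the rank of the distance histograms of the nodes of $X$ away from the barycenter, and assume that the rank for $Y$ is no larger. A rigidity argument shows that $X$ and $Y$ together have at most $84r$ free parameters. The probes supply $85r$ formally independent shifts, and spoiling any one of these shifts or its column costs a parameter. Hence some column is unspoiled.

In that column the problem reduces to circles around an axis. There we find a color class with boundedly many free parameters. Relative to this class, each remaining comparison involves at most five parameters, which is too few to deceive eight filters. ∎

A single vector representing the cloud must have dimension $\Omega(n)$, by invariance of domain. Theorem 4.1 confines this growth to the readout.

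**Corollary 4.2 (universality).** *Fix $\theta$ as in Theorem 4.1. For each $n$ and almost every $A\in\mathbb R^{(6n+1)\times174}$ and $b\in\mathbb R^{6n+1}$, the map*

$$E(X)=\sum_j\sigma\big(A\,o_X(j)+b\big)$$

*satisfies $E(X)=E(Y)$ if and only if $X\cong Y$. Every continuous invariant function on $\mathbb R^{3\times n}$ can be approximated uniformly on compact sets by functions $\mathrm{MLP}\circ E$.*

### 4.3 Complexity

The network uses a fixed number of matrix products, and the readout costs $O(n^2)$. Thus $E$ is computed with $O(n^\omega)$ operations and $O(n^2)$ memory, with no assumption on the intrinsic dimension of the data. For completeness on all of $\mathbb R^{3\times n}$, the network of Hordan et al. (2024b) needs $\Theta(n)$ matrix products and $\Theta(n^3)$ memory. That of Dym et al. (2026) uses $\Theta(n)$ heads and $\Theta(n^3)$ operations.

## 5 Algebraic Independence of GELU Neurons

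The notion of a free parameter in the proof is transcendence degree. The following theorem says that the values of $\Phi$ at different non-constant arguments each contribute one such parameter.

**Theorem 5.1.** *Let $z_1,\dots,z_m$ be non-constant real analytic functions of $\theta$ on a connected open subset of $\mathbb R^N$, with $z_i\ne\pm z_j$ for $i\ne j$. Then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(\theta,\ z_1,\dots,z_m,\ \Phi(z_1),\dots,\Phi(z_m)\big)\ \ge\ N+m .$$

We use it through the next proposition. Call a set of real numbers *reduced* if no two of its elements sum to zero.

**Proposition 5.2.** *Suppose that Theorem 4.1 is false. Then there are weights $\theta$, clouds $X\not\cong Y$ with the same multiset of outputs, and a subfield $F_0\subset\mathbb R$ with the following properties. Let $P$ be the set of numbers to which $\sigma$ is applied in the runs on $X$ and $Y$, and let $\operatorname{td}$ denote transcendence degree over $F=F_0(\theta)$.*

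1. *The weights are algebraically independent over $F_0$.*
2. *If $z\in P\cap F_0$, then $\sigma(z)\in F_0$.*
3. *Every reduced set $Z\subseteq P\setminus F_0$ satisfies*

$$\operatorname{td}\big(Z\cup\sigma(Z)\big)\ge|Z|.\tag{3}$$

*Proof idea.* If the bad weights are not a null set, Sard's theorem gives a counterexample that depends analytically on $\theta$. We apply Theorem 5.1 to its pre-activations and evaluate at a generic point. ∎

The number of weights does not appear in (3). This is why a fixed network can handle inputs of arbitrary dimension.

## 6 Where Width Is Necessary

Hordan et al. (2024b, Theorem 4.2) show that width $2d+1$ suffices to simulate 2-WL on a $d$-dimensional family of graphs. On all weighted graphs this is $O(n^2)$. At fixed depth, neither bound can be improved by more than a constant factor.

**Theorem 6.1.** *Let $n=12m+8$. There is an $m^2$-dimensional affine family of node-labeled weighted graphs on $n$ nodes with the following property. For every 2-WL network with $6\sum_t\Delta_t<m^2$, the family contains two graphs that are separated by three iterations of 2-WL and have the same multiset of final pair features.*

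*Proof idea.* We join two parity gadgets by three branches, with weights given by a matrix $\varepsilon\in\mathbb R^{m\times m}$. The parity can be detected only through pairs with one node in each gadget. The part of their messages that carries the parity is odd in $\varepsilon$, so it vanishes for some $\varepsilon\neq0$. ∎

The equivariant universality proof of Hordan et al. (2024b) fixes the pair features and varies only a final pooling. For such a scheme, linear feature dimension is necessary.

**Proposition 6.2.** *Let $C(i,k)\in\mathbb R^\Delta$ be continuous pair features on $\mathbb R^{3\times n}$ that are invariant to rigid motions and equivariant to permutations, with $\Delta<n-3$. As the scalar function $g$ varies, the maps*

$$x_i^{\rm out}=x_i+\sum_k g\big(C(i,k)\big)(x_k-x_i)$$

*do not approximate all continuous equivariant maps.*

## 7 Conclusion and Future Work

Completeness on point clouds does not require injective aggregations, or a network that grows with its input. One network of fixed size separates all 3D point clouds, while general weighted graphs require quadratic width.

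It remains open whether fixed size suffices for dense PPGN layers, for other activations, or for vector-valued message passing. The last would reduce the running time to $O(n^2)$. Quantitative bounds on the separation gap are also open.

## Appendix A: Proofs

### A.1 Proof of Theorem 5.1

Extend the functions holomorphically to a small complex ball, and let $\mathcal M$ be its field of meromorphic functions. We work with the Kähler differentials $\Omega=\Omega_{\mathcal M/\mathbb C}$. Elements of $\mathcal M$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent over $\mathcal M$.

Each derivation $\partial_\nu=\partial/\partial\theta_\nu$ defines a contraction $\iota_\nu$ and a Lie derivative $\mathcal L_\nu=\iota_\nu d+d\iota_\nu$, with $\mathcal L_\nu(f\xi)=(\partial_\nu f)\xi+f\mathcal L_\nu\xi$. Put $\Phi_i=\Phi(z_i)$, $e_i=\Phi'(z_i)$ and

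$$\eta_i=\frac{de_i}{e_i}+z_i\,dz_i,\qquad \xi_i=d\Phi_i-e_i\,dz_i-\Phi_i\eta_i .$$

By the chain rule, every $\iota_\nu$ annihilates $\eta_i$ and $\xi_i$. Direct computation gives $d\eta_i=0$ and $d\xi_i=\eta_i\wedge\xi_i$. Hence every $\mathcal L_\nu$ annihilates these forms too, and preserves $\mathcal E=\operatorname{span}_{\mathcal M}\{\eta_i\}$.

It suffices to prove that the $\xi_i$ are independent modulo $\mathcal E$. Applying the $\iota_\nu$ then shows that the $N+m$ forms $d\theta_\nu,\xi_i$ are independent modulo $\mathcal E$. Modulo $\mathcal E$, they lie in the span of the $d\theta_\nu,dz_i,d\Phi_i$, which gives the theorem.

Suppose instead that $\xi=\sum_{i\in I}c_i\xi_i\in\mathcal E$ is a relation with minimal non-empty support $I$. We may assume $1\in I$ and $c_1=1$. Applying $\mathcal L_\nu$ gives a shorter relation, so all $c_i$ are constant. Then $\mathcal L_\nu\xi=0$ for all $\nu$, so $\xi$ has constant coefficients in a basis of $\mathcal E$ chosen among the $\eta_i$. Therefore

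$$0=d\xi=\sum_{i\in I}c_i\,\eta_i\wedge\xi_i.\tag{4}$$

Contracting (4) with any $\mathcal M$-linear map $\lambda:\Omega\to\mathcal M$ gives $\sum c_i\lambda(\eta_i)\xi_i\in\mathcal E$. By minimality, $\lambda(\eta_i)=\lambda(\eta_1)$. Thus $\eta_i=\eta_1$ for all $i\in I$.

For $v=(z_1^2-z_i^2)/2$, this equality reads $d(e^v)=e^v\,dv$ in $\Omega$. So $v$ and $e^v$ are algebraically dependent, which forces $v$ to be constant. Hence $z_i^2=z_1^2+\kappa_i$ with constants $\kappa_i$, where $\kappa_1=0$ and $\kappa_i\neq0$ for $i\ne1$.

Since $z_1$ and $e_1$ are algebraically independent, $\eta_1\neq0$. Equation (4) now says $\eta_1\wedge\xi=0$, so $\xi\in\mathcal M\eta_1$. It follows that $d(\sum c_i\Phi_i)$ lies in the span of $dz_1$ and $de_1$. Thus $\sum c_i\Phi_i$ is algebraic over $\mathbb C(z_1,e_1)$. As $z_1^2$ is an open map, some germ of

$$t\mapsto\sum_{i\in I}c_i\,\Phi\big(\sqrt{t+\kappa_i}\big)$$

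is algebraic over $\mathbb C(t,e^{-t/2})$, and so are all its analytic continuations.

Continue the germ to a point near $t=0$, and then once around $0$. This loop changes only the term $i=1$. Subtracting the two germs shows that $2\Phi(\sqrt t)-1$ is algebraic over $\mathbb C(t,e^{-t/2})$. This contradicts Liouville's theorem that $\Phi$ is not elementary (see Rosenlicht, 1972). ∎

### A.2 Proof of Proposition 5.2

The implication $\Leftarrow$ in Theorem 4.1 is immediate, so suppose that $\Rightarrow$ fails.

Fix $n$ and a permutation $\pi$. Within the open set where $X\not\cong Y$ and all $a_f\ne0$, the equations $o_X(j)=o_Y(\pi j)$ define a real analytic set of triples $(\theta,X,Y)$. Such a set is a countable union of analytic submanifolds. For some $n$ and $\pi$, one of these submanifolds has a non-null projection to the weights. By Sard's theorem the projection is a submersion somewhere. So there is an analytic family $X(\theta),Y(\theta)$ of counterexamples over an open ball.

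Along this family, each pre-activation is an analytic function of $\theta$. Let $F_0$ be the countable field generated by the values of the constant pre-activations and by their images under $\sigma$.

Consider the finite list of functions formed by the weights, the pre-activations and their images under $\sigma$. Choose $\theta$ so that every sublist which is algebraically independent over $\mathbb R$ takes values that are algebraically independent over $F_0$. This excludes only the zero sets of countably many non-zero analytic functions.

Property 1 follows. A pre-activation has its value in $F_0$ exactly when it is a constant function, which gives property 2. The elements of a reduced set $Z\subseteq P\setminus F_0$ are values of non-constant functions that are distinct up to sign. Theorem 5.1 applies to them, and $\Phi(z)=\sigma(z)/z$, which gives property 3. ∎

### A.3 Filters and distance histograms

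In Sections A.3–A.5 we prove Theorem 4.1. We fix $\theta,X,Y,F_0$ as in Proposition 5.2 and derive the contradiction $X\cong Y$.

Let $S$ be the set of squared distances that occur in $X$ or in $Y$. For a filter $f$ and $s\in S$, write $z_f(s)=u_f/(s+a_f^2)+b_f$. Among the numbers $z_f(s)\notin F_0$, choose a set $Z_0$ of representatives up to sign.

For $q\in\mathbb Q^S$, put $\langle f,q\rangle=\sum_sq_sf(s)$. Define $\ell_{f,q}\in\mathbb Q^{Z_0}$ by letting $\ell_{f,q}(z)$ be the sum of the $q_s$ with $z_f(s)=\pm z$. By property 2 and the identity $\sigma(-z)=\sigma(z)-z$,

$$\langle f,q\rangle\in\sum_{z\in Z_0}\ell_{f,q}(z)\,\sigma(z)+F(\operatorname{supp}q).\tag{5}$$

**Lemma A.1.** *Let $\mathcal F$ be a set of $m$ filters and $R\subseteq\mathbb Q^S$ a subspace. The vectors $\ell_{f,q}$ with $f\in\mathcal F$ and $q\in R$ span a space of dimension at least $(m-2)\dim R$.*

*Proof.* For $T\subseteq S$, call $(s,f)\in T\times\mathcal F$ *private in $T$* if $z_f(s)\notin F_0$ and $z_f(s)\ne\pm z_{f'}(s')$ for every other pair $(s',f')\in T\times\mathcal F$. We first show that every non-empty $T$ has an element that belongs to at least $m-2$ private pairs.

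The order of vanishing along $\{u_f=0\text{ for all }f\}$ is a valuation on $F$. It is trivial on the field generated by $F_0$ and the other weights. Extend it to a valuation $v$ on $F(S)$. Call $(s,f)$ *tame* if $v(s+a_f^2)\le0$. Since $v(a_f^2-a_{f'}^2)=0$ for $f\neq f'$, each $s$ belongs to at most one pair that is not tame.

A tame pair satisfies $v(z_f(s)-b_f)>0$. As the $b_f$ are algebraically independent over $F_0$ and each $z_f$ is injective, the values of tame pairs lie outside $F_0$ and are distinct up to sign. There are at most $|T|$ other pairs, and each agrees up to sign with at most one tame pair. So some $s\in T$ has at most one tame pair that is not private, as required.

Removing such elements one at a time, we order $S$ so that each $s$ has $m-2$ pairs that are private in $\{s':s'\le s\}$. Choose a basis $q_1,q_2,\dots$ of $R$ whose supports have distinct last elements $s_1<s_2<\cdots$. If $(s_i,f)$ is one of these private pairs, then $\ell_{f,q_i}$ is non-zero at the representative of $z_f(s_i)$. Every other $\ell_{f',q_{i'}}$ with $i'\le i$ vanishes there. These $(m-2)\dim R$ vectors are therefore independent. ∎

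**Lemma A.2.** *Let $S'\subseteq S$, and let $R\subseteq\mathbb Q^{S'}$ be a subspace such that $\langle\varphi_c,q\rangle=0$ for all $q\in R$ and $c=1,\dots,8$. Then $6\dim R\le\operatorname{td}S'$.*

*Proof.* Let $Z\subseteq Z_0$ consist of the representatives of the numbers $z_{\varphi_c}(s)\notin F_0$ with $s\in S'$. Then $Z\subset F(S')$. By (5) and Lemma A.1, the numbers $\sigma(z)$, $z\in Z$, satisfy $6\dim R$ independent affine equations over $F(S')$. Hence (3) gives

$$|Z|\le\operatorname{td}S'+|Z|-6\dim R.\qquad∎$$

The *histogram* $\mu_i\in\mathbb Q^S$ of a node $i$ counts the occurrences of each value among the $D_{ik}$, where $k$ runs over the cloud of $i$. Let $r(X)$ be the rank of the histograms of the nodes of $X$ that are not at its barycenter.

**Lemma A.3.** *The squared distances of $X$ have transcendence degree at most $42\,r(X)$, and likewise for $Y$.*

*Proof.* If $r(X)=0$, all distances are zero. Otherwise, center $X$ and rotate it so that it spans a coordinate subspace.

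The $F$-derivations $\delta$ from the field generated by the coordinates of $X$ to $\mathbb R$ form a real vector space. Its dimension is the transcendence degree of that field, so it suffices to bound this dimension. A derivation is determined by the vectors $v_i=\delta x_i$, which lie in the span of $X$ and sum to zero.

Impose the 12 linear conditions

$$\sum_kv_kx_k^{\top}=0,\qquad\sum_k\langle v_k,x_k\rangle x_k=0.$$

The first also gives $\sum_k\langle v_k,x_k\rangle=0$. We have

$$\tfrac12\delta D_{ik}=\langle v_i,x_i-x_k\rangle+\langle v_k,x_k-x_i\rangle .$$

Square this and sum over $k$. The cross terms vanish by our conditions, so

$$\tfrac14\sum_k(\delta D_{ik})^2=e(i)+\sum_k\langle v_k,x_k-x_i\rangle^2,\qquad e(i):=\sum_k\langle v_i,x_i-x_k\rangle^2 .$$

The left side is a linear function of $\mu_i$, because $\delta D_{ik}$ depends only on the number $D_{ik}$. The sum on the right is a quadratic polynomial in $x_i$. So for each such $\delta$, the quantity $e(i)$ is a linear function of the vector

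$$V_i=(\mu_i,\,1,\,x_i,\,x_ix_i^{\top}).$$

Nodes at the barycenter share one histogram, so the $\mu_i$ have rank at most $r(X)+1$. Both $1$ and $\|x_i\|^2$ are linear functions of $\mu_i$, since

$$\sum_kD_{ik}=n\|x_i\|^2+\sum_k\|x_k\|^2.\tag{6}$$

The ten remaining coordinates of $V_i$ thus add at most 8 to the rank.

Choose at most $r(X)+9$ nodes whose vectors $V_i$ span all the others, and impose $v_i=0$ at these nodes. Then $e$ vanishes at these nodes, and hence everywhere. This forces $v_i=0$ for all $i$. The dimension is therefore at most $12+3(r(X)+9)\le42\,r(X)$. ∎

### A.4 A column without collisions

For a head $h$, a node $j$ of $X$ and a node $j'$ of $Y$, we color the disjoint union of the two node sets. Set $\chi_t(i)=C^h_{(t)}(i,j)$ for $i$ in $X$, and $\chi_t(i)=C^h_{(t)}(i,j')$ for $i$ in $Y$. A *$t$-class* is a non-empty level set of $\chi_t$. For a class $Q$, let $\mu_i^Q$ be the histogram of the $D_{ik}$ over those $k\in Q$ that lie in the cloud of $i$.

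**Lemma A.4.** *There are $h,j,j'$ such that $x_j$ is not the barycenter of $X$, $\beta_h(j)=\beta_h(j')$, and the following hold.*

- **(a)** *If $\chi_{t+1}(i)=\chi_{t+1}(i')$, then $\chi_t(i)=\chi_t(i')$. Moreover, for every $t$-class $Q$, the vector $q=\mu_i^Q-\mu_{i'}^Q$ satisfies $\sum_sq_ss=0$ and $\langle\varphi_c,q\rangle=0$ for $c=1,\dots,8$.*
- **(b)** *Every $t$-class, $0\le t\le5$, has equally many nodes in $X$ and in $Y$.*

*Here we have named the clouds so that $r(X)\ge r(Y)$.*

*Proof.* Put $r=r(X)$. Since $X\not\cong Y$, we have $r\ge1$. Lemma A.3 gives $p:=\operatorname{td}S\le84r$. Define

$$K_0=F(S),\qquad K=K_0(\sigma(Z_0)),\qquad d=|Z_0|-\operatorname{trdeg}(K/K_0).$$

The field $K$ contains all values of all filters, and $d\le p$ by (3).

**Independent probes.** Apply Lemma A.1 to the 87 probe filters and to the span of the $\mu_j$, where $j$ runs over the nodes of $X$ away from the barycenter. We obtain $85r$ independent vectors $\ell_{\psi_h,\mu_j}$. Complete them to a basis of $\mathbb Q^{Z_0}$.

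By (5), the field $K$ is generated over $K_0$ by the corresponding numbers $\beta_h(j)=\langle\psi_h,\mu_j\rangle$ and $|Z_0|-85r$ further numbers. Hence we can select $85r-d$ pairs $(h,j)$ for which the $\beta_h(j)$ are algebraically independent over $K_0$.

For each selected pair choose $j'$ with $o_Y(j')=o_X(j)$. The *block* of this pair consists of its pre-activations $w_{t,c}\chi_t(i)$ and $w_5\chi_5(i)$.

**Examining the blocks.** Start with empty sets $I$ and $B$. Examine the blocks one after another, and within a block examine its distinct pre-activations layer by layer. If $\sigma(z)$ is transcendental over $K(\sigma(I))$, add $z$ to $I$. Otherwise, add $z$ to $B$ and abandon the block.

By (2), each pre-activation that we examine has the form

$$w\,(\beta+s)+\text{a $K$-linear combination of }\sigma(I),$$

where $w$ is its weight, $\beta$ is the probe value of its block, and $s\in S$. Since the numbers $\sigma(z)$, $z\in I$, are algebraically independent over $K$, the pre-activation determines the term $w(\beta+s)$.

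The probe values are algebraically independent over $K_0$, and distinct weights differ even up to sign. Consequently, no examined pre-activation lies in $K_0$, which contains $F_0$ and $\pm Z_0$. Also, if two examined pre-activations agree up to sign, then they are equal and have the same block and the same weight.

Thus $Z=Z_0\sqcup I\sqcup B$ is a reduced subset of $P\setminus F_0$. All elements of $Z\cup\sigma(Z)$ are algebraic over $K(\sigma(I))$, so (3) gives

$$|Z_0|+|I|+|B|\le p+|Z_0|-d+|I|.$$

Hence $|B|\le p-d<85r-d$, and some block is never abandoned.

**Conclusion.** In that block, (2) reads

$$\chi_{t+1}(i)=\chi_t(i)+\sum_{c=0}^8\sum_{Q}\Big(\sum_{k\in Q}L_c(i,k)\Big)\,\sigma\big(w_{t,c}\chi_t(Q)\big),$$

where $Q$ runs over the $t$-classes and $k$ stays in the cloud of $i$. The displayed values of $\sigma$ are algebraically independent over the field generated by $K$ and the values of $\chi_t$. Comparing coefficients proves (a).

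In the same way, $\gamma_h(j)=\gamma_h(j')$ proves (b) for $t=5$. By (a), every other class is a union of 5-classes. ∎

### A.5 Reconstruction from one column

Fix the column given by Lemma A.4, and center both clouds.

**Step 1: Reduction to circles.** By (a), nodes in one 1-class have the same distance to the marked node and the same value of (6). Summing (6) along a bijection that preserves $\chi_1$ gives $\sum\|x_k\|^2=\sum\|y_k\|^2$. So nodes in one 1-class also have the same norm.

By (b), the 1-class of $j$ contains a node of $Y$, and this node is located at $y_{j'}$. We may therefore rotate $Y$ so that $y_{j'}=x_j\neq0$. Call the line $\mathbb Rx_j$ the *axis*. Every 1-class lies on a single circle around the axis, or at a single point of the axis.

By (b), the two clouds agree on the axis. We may assume that there are other nodes. Each of them has an angle $\alpha_i\in\mathbb R/2\pi\mathbb Z$, and two of them in the same cloud satisfy

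$$D_{ik}=A-A'\cos(\alpha_i-\alpha_k),\tag{7}$$

where $A$ and $A'>0$ depend only on the two circles. Below we repeatedly use the following fact: the cosine of a rational combination of $\pi$ and some angles is algebraic over the cosines of those angles.

**Step 2: A class with at most one free angle.** Fix a 1-class $Q_1$ off the axis, with $N$ nodes in each cloud. Regard angles as elements of the $\mathbb Q$-vector space $W=\mathbb R/\pi\mathbb Q$. For $i\in Q_1$, let $\hat\alpha_i\in W$ be $\alpha_i$ minus the mean angle of the nodes of $Q_1$ in the same cloud. Let $\rho$ be the dimension of the span of all the $\hat\alpha_i$.

Call $i,i'\in Q_1$ *matched* if $\chi_2(i)=\chi_2(i')$. Let $R$ be spanned by the differences $\mu_i^{Q_1}-\mu_{i'}^{Q_1}$ of matched nodes. The distances within $Q_1$ are algebraic over the radius of its circle and $\rho$ cosines. So (a) and Lemma A.2 give

$$6\dim R\le\rho+1.\tag{8}$$

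A distance within $Q_1$ determines its angle $\alpha$ up to sign, and hence determines $\alpha\otimes\alpha\in W\otimes_{\mathbb Q}W$. This defines a linear map $J$ on histograms, with

$$J\mu_i^{Q_1}=N\,\hat\alpha_i\otimes\hat\alpha_i+T_X\qquad\text{for }i\text{ in }X.$$

Here $T_X=\sum_k\hat\alpha_k\otimes\hat\alpha_k$, summed over the nodes of $Q_1$ in $X$. The same formula holds in $Y$ with $T_Y$. Summing along a bijection of matched nodes gives $2N(T_X-T_Y)\in JR$. Therefore

$$\hat\alpha_i\otimes\hat\alpha_i-\hat\alpha_{i'}\otimes\hat\alpha_{i'}\in JR\qquad\text{for all matched }i,i'.$$

At most $\dim R$ of these tensors span all of them. So they all lie in $W_0\otimes W_0$ for a subspace $W_0$ with $\dim W_0\le2\dim R$. There are two cases.

- All $\hat\alpha_i$ lie in $W_0$. Then (8) gives $\rho\le(\rho+1)/3$, so all $\hat\alpha_i$ are zero.
- Some $\hat\alpha_i\notin W_0$. Take a functional $\lambda$ that vanishes on $W_0$ and has $\lambda(\hat\alpha_i)=1$. For every $i'$ matched with $i$, applying $\lambda\otimes\mathrm{id}$ gives $\hat\alpha_i=\lambda(\hat\alpha_{i'})\hat\alpha_{i'}$. Applying $\lambda$ again gives $\lambda(\hat\alpha_{i'})=\pm1$.

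In both cases there is a 2-class $Q_2\subseteq Q_1$ on which $\hat\alpha_i$ is constant up to sign. Let $\zeta\in\mathbb R$ represent this constant. After rotating each cloud about the axis, all angles of $Q_2$ lie in $\Lambda=\mathbb Q\zeta+\mathbb Q\pi$.

**Step 3: The remaining aggregations are exact.** By (a) and Lemma A.2, a difference $\mu_i^Q-\mu_{i'}^Q$ as in (a) is zero whenever its support has transcendence degree at most 5.

Let $i,i'$ be off the axis with $\chi_3(i)=\chi_3(i')$. By (7), the distances in $\mu_i^{Q_2}$ and $\mu_{i'}^{Q_2}$ are algebraic over the five numbers

$$A,\quad A',\quad\cos\zeta,\quad\cos\alpha_i,\quad\cos\alpha_{i'}.$$

So the two histograms are equal, and in particular $\alpha_{i'}\equiv\pm\alpha_i \pmod\Lambda$.

Now let $t\in\{3,4\}$, and let $Q$ be a $t$-class off the axis. Let $i,i'$ be off the axis with $\chi_{t+1}(i)=\chi_{t+1}(i')$, and fix $k\in Q$. By the previous paragraph, the distances in $\mu_i^Q$ and $\mu_{i'}^Q$ are algebraic over $A,A',\cos\zeta,\cos\alpha_i,\cos\alpha_k$. Hence

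$$\mu_i^Q=\mu_{i'}^Q.\tag{9}$$

**Step 4: Resolving the signs.** Choose nodes of $X$ and of $Y$ off the axis with the same value of $\chi_5$. Rotate the clouds about the axis so that both nodes have angle 0. By (9) with $t=4$, there is a bijection $k\mapsto k'$ between the off-axis nodes of $X$ and of $Y$ that preserves $\chi_4$ and satisfies $\alpha_{k'}=\pm\alpha_k$.

Regard $X$ and $Y$ as counting measures on $\mathbb R^3$. Let $\tau_\alpha$ be the reflection in the plane through the axis at angle $\alpha$, and put

$$\nu_+=X-Y,\qquad \nu_-=X-\tau_0Y.$$

Since $X+\tau_0X=Y+\tau_0Y$, both measures are odd under $\tau_0$.

If $\alpha_{k'}=\alpha_k$, then (9) with $t=3$, applied to $k$ and $k'$, gives $X+\tau_{\alpha_k}X=Y+\tau_{\alpha_k}Y$. In that case $\nu_+$ is also odd under $\tau_{\alpha_k}$. Likewise, if $\alpha_{k'}=-\alpha_k$, then $\nu_-$ is odd under $\tau_{\alpha_k}$.

Suppose that both measures are non-zero. Their supports avoid the plane of $\tau_0$. In the union of the supports, choose a point $z$ whose angle has the smallest distance $\delta>0$ from $\pi\mathbb Z$. Replacing $Y$ by $\tau_0Y$ if necessary, assume $z\in\operatorname{supp}\nu_-$.

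Nodes with $\alpha_{k'}=-\alpha_k$ cancel in $\nu_-$. So some node $k$ has $\alpha_{k'}=\alpha_k$ and $x_k\in\{z,\tau_0z\}$. Consequently, $\nu_+$ is odd under $\tau_0$, $\tau_\delta$ and $\tau_{-\delta}$. Its support is then invariant under rotation by $2\delta$ and avoids the angles $0$ and $\pm\delta$. It must therefore contain a point with angle in $(-\delta,\delta)\setminus\{0\}$, contrary to the choice of $\delta$.

Hence $X=Y$ or $X=\tau_0Y$ as measures. Thus $X\cong Y$, and this contradiction proves Theorem 4.1. ∎

**Remark A.5.** To include integer labels, add the diagonal matrix of labels as a tenth matrix $L_9$, with its own weights $w_{t,9}$. There are countably many labelings, and the labels lie in $F_0$. The comparison of coefficients in Lemma A.4 then shows that $\chi_1$ determines the label, and Step 4 applies to measures on $\mathbb R^3\times\mathbb Z$. This proves Theorem 4.1 for labeled clouds with at least two distinct positions.

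### A.6 Proof of Corollary 4.2

We use the following case of the finite witness theorem (Amir et al., 2023). If $f$ is real analytic on $\mathbb R^d\times\mathbb R^q$, then almost every tuple $\vartheta_1,\dots,\vartheta_{2d+1}$ has this property: whenever $f(X;\vartheta_l)=f(Y;\vartheta_l)$ for all $l$, we have $f(X;\vartheta)=f(Y;\vartheta)$ for all $\vartheta$.

Take $d=3n$ and $f(X;a,b)=\sum_j\sigma(a\cdot o_X(j)+b)$. Shallow GELU networks are dense in the continuous functions on compact sets (Pinkus, 1999). So equality for all $(a,b)$ forces the multisets of outputs to agree, and Theorem 4.1 gives $X\cong Y$.

On a compact set, a continuous invariant function therefore factors continuously through $E$. The factor can be approximated by an MLP. ∎

### A.7 Proof of Theorem 6.1

**The graphs.** Let $\Gamma=\{g\in\{\pm1\}^3:g_1g_2g_3=1\}$. The graph $G(\varepsilon)$ has a left and a right side. Each side has four *hubs* $u\in\Gamma$ and $6m$ *branch nodes* $(s,i,x)\in[3]\times[m]\times\{\pm1\}$, where $s$ is the branch.

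The group $\Gamma$ acts on hubs by multiplication, and on branch nodes by $g(s,i,x)=(s,i,g_sx)$. The label of a node records its side and its orbit. The edge weights are as follows.

- A hub $u$ and a node $(s,i,x)$ on the same side have weight $u_sx$.
- A left node $(s,i,x)$ and a right node $(s,l,y)$ have weight $xy\,\varepsilon_{il}$.
- All other weights are zero.

Acting on both sides at once, $\Gamma$ acts by automorphisms. We call this the diagonal action.

**2-WL separates $G(\varepsilon)$ from $G(-\varepsilon)$ when $\varepsilon\ne0$.** Fix $\varepsilon_{il}\ne0$. After at most one iteration, the color of a pair determines both labels. After the next, the color of a left hub $u$ paired with a right node $(s,l,y)$ determines $u_sy\,\varepsilon_{il}$. After the third, the color of opposite hubs $(u,v)$ determines $u_sv_s\varepsilon_{il}$ for each $s$. The product of these three numbers is $\varepsilon_{il}^3$, which changes sign with $\varepsilon$.

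**A modified network.** Call a pair *critical* if it consists of hubs on opposite sides. At every layer and every critical pair, replace the sum in (1) by its average over the 16 ordered pairs with the same labels. The resulting features $C^\varepsilon_{(t)}$ are continuous in $\varepsilon$ and invariant under the diagonal action.

For $g\in\Gamma$, let $\hat g$ act by $g$ on the right side only. A pair on opposite sides *shares* branch $s$ if one node is in branch $s$ and the other is a hub or is also in branch $s$. Call $g$ *admissible* for such a pair if $g_s=-1$. For all other pairs, every $g$ is admissible. Admissibility depends only on labels. We claim that

$$C^{-\varepsilon}_{(t)}(u,v)=C^{\varepsilon}_{(t)}(\hat gu,\hat gv)\qquad\text{for every admissible }g.\tag{10}$$

This holds for $t=0$. Assume it for $t$, and let $A_O^\varepsilon(u,v)$ be the part of the sum in (1) over the nodes $k$ with label $O$. If $g'$ is admissible for $(u,k)$ and $(k,v)$, then

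$$A_O^{-\varepsilon}(u,v)=A_O^\varepsilon(\hat g'u,\hat g'v).\tag{11}$$

First suppose that $(u,v)$ is not critical, and let $g$ be admissible for it. At most two of the pairs $(u,v),(u,k),(k,v)$ join opposite sides, and any two coordinates of an element of $\Gamma$ can be prescribed. So some $g'$ is admissible for all three pairs.

The pairs $(\hat gu,\hat gv)$ and $(\hat g'u,\hat g'v)$ lie in one diagonal orbit. This is clear when $u$ and $v$ are on the same side. On opposite sides, the orbit of a non-critical pair is determined by the labels and, if a branch is shared, by the product of the two signs in that branch. Hence (11) holds with $g$ in place of $g'$ for every $O$, and (10) follows for $t+1$.

Now suppose that $(u,v)$ is critical. For a fixed order of the sides, $A_O^\varepsilon(u,v)$ depends only on the product $uv\in\Gamma$.

- If $O$ is a hub label, (11) holds for all $g'$. So this function is constant, and even in $\varepsilon$.
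- If $O$ lies in branch $s$, (11) holds for both $g'$ with $g'_s=-1$. So the function depends only on $u_sv_s$, and its two values are exchanged when $\varepsilon$ changes sign.

The full sum therefore has the form

$$B_0(\varepsilon)+\sum_{s=1}^3u_sv_s\,B_s(\varepsilon),$$

with $B_0$ even and $B_1,B_2,B_3$ odd. Its average is $B_0(\varepsilon)$. This proves (10) for $t+1$.

**Conclusion.** Collect $B_1,B_2,B_3$ over all layers and both orders of the sides. This gives a continuous odd map from the unit sphere of $\mathbb R^{m^2}$ to a space of dimension $6\sum_t\Delta_t<m^2$. By the Borsuk–Ulam theorem, it vanishes at some $\varepsilon$.

For this $\varepsilon$ the averaging changes nothing, so the original and modified networks agree on $G(\varepsilon)$ and on $G(-\varepsilon)$. Applying (10) to each ordered pair of labels shows that the two multisets of final features are equal. ∎

### A.8 Proof of Proposition 6.2

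For a unit vector $\varepsilon=(\varepsilon_4,\dots,\varepsilon_n)$, let $X(\varepsilon)$ consist of

$$x_1=0,\quad x_2=(-1,1,1),\quad x_3=(-1,-1,-1),\quad x_l=(l,\varepsilon_l,0)\ \ (l\ge4).$$

The half-turn about the first coordinate axis maps $X(\varepsilon)$ to $X(-\varepsilon)$, with nodes 2 and 3 exchanged. So $C(1,2)-C(1,3)$ is odd in $\varepsilon$. By the Borsuk–Ulam theorem, it vanishes for some $\varepsilon$. On that cloud, the third coordinate of $x_1^{\rm out}$ is zero for every $g$.

Choose $l_0$ with $\varepsilon_{l_0}\ne0$. Let $f$ be a continuous function that equals 1 at $D_{1l_0}$ and 0 at all other $D_{1l}$. The map

$$x_i\mapsto x_i+\sum_{k,l}f(D_{il})\,\langle x_k-x_i,\,x_l-x_i\rangle\,(x_k-x_i)$$

is continuous and equivariant. Its third coordinate at node 1 is $\langle x_2-x_3,x_{l_0}\rangle=2\varepsilon_{l_0}\neq0$, so it cannot be approximated. ∎
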